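# An elementary proof of the consistency of regularized boosting

Claude

*Autonomous unpublished manuscript*

Lugosi and Vayatis showed that minimizing an empirical convex cost over a slowly growing multiple of the convex hull of a VC class gives a strongly Bayes-risk consistent classifier. A short proof of this theorem is given, under its original hypotheses. The estimator is clipped at a fixed level and compared with a vote of $o(n/\ln n)$ base classifiers, and such votes are then counted. Beyond elementary probability, only Sauer's lemma and Hoeffding's inequality are used. The argument also shows that the derivative of the cost function may be removed from the condition on the smoothing parameter.

## 1. Introduction

Regularized boosting minimizes an empirical convex cost over the combinations of base classifiers whose weights add up to a number $\lambda$. The main theorem of Lugosi and Vayatis [8, Theorem 1] states that the probability of error converges almost surely to the Bayes risk if $\lambda=\lambda_n$ grows at a suitable speed. A proof has to pass from the empirical cost to the expected cost, and from the expected cost to the probability of error.

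For the first passage, [8] follows Koltchinskii and Panchenko [6]. The argument consists of symmetrization, the contraction principle, the reduction of a Rademacher average to the base class, a maximal inequality for VC classes, and McDiarmid's inequality. For the second, [8] studies the pointwise minimizer of the cost and an associated entropy function, and then argues by contradiction. The shortest earlier proof we know keeps the first part and replaces the second by the comparison inequalities of Zhang [14] and Bartlett, Jordan and McAuliffe [1]; see the survey [4]. Rademacher averages also underlie the analysis of early stopping by Zhang and Yu [15].

The proof below needs no contraction principle, no concentration inequality for suprema, and no analysis of the minimizer of the cost. It rests on one observation. Clipping the estimator at a level *independent of $n$* does not change the classifier, and it makes the range and the Lipschitz constant of the cost independent of $\lambda_n$. It is then enough to approximate the estimator to a fixed accuracy, which a vote of $O(\lambda_n^2)$ base classifiers does. On the data there are $\exp(O(\lambda_n^2\ln n))$ such votes, and under the hypothesis of [8] this number is $e^{o(n)}$. A sum over all of them completes the first passage. The second is done by comparison with a single explicit function.

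The individual devices are known. Approximation by sampling is due to Maurey (see Pisier [9]) and was used to bound covering numbers by Lee, Bartlett and Williamson [7]. The closest precedent for our use of it is the margin bound of Schapire, Freund, Bartlett and Lee [12], who also count sampled votes by Sauer's lemma. The exchange of two samples goes back to Vapnik and Chervonenkis [13]. Clipping is used for AdaBoost by Bartlett and Traskin [2] and by Schapire and Freund [11, Chapter 12], in a setting where early stopping limits the number of terms. Our contribution is to show that clipping and sampling together give the theorem of [8] in its whole range.

Section 2 fixes the notation, Section 3 contains the complete proof, and Section 4 weakens the condition on $\lambda_n$.

## 2. Setup and notation

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$, and let $D_n=((X_i,Y_i))_{i\le n}$ be the first $n$ terms of a sequence of independent copies of it. For a measurable $f:\mathcal X\to\mathbb R$, the classifier $g_f$ equals $1$ where $f>0$ and $-1$ elsewhere, and $L(f)=\mathbb P\{g_f(X)\ne Y\}$. Put $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The smallest probability of error, $L^*$, is that of the Bayes classifier $g^*=g_{2\eta-1}$.

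Let $\mathcal C$ be a class of measurable classifiers $g:\mathcal X\to\{-1,1\}$, and let $\mathcal F$ be the set of their finite convex combinations. We do not assume that $\mathcal C$ is symmetric. For a cost function $\phi\ge0$, write
$$
A(f)=\mathbb E\,\phi(-Yf(X)),\qquad A_n(f)=\frac1n\sum_{i=1}^n\phi(-Y_if(X_i)),\qquad A^*=\inf_fA(f),
$$
where the infimum is over all measurable real functions.

An *estimator* is a function $\widehat f(x)=\widehat f(x;D_n)$, jointly measurable in $x$ and the data. The quantities $L(\widehat f)$ and $A(\widehat f)$ are computed with $D_n$ held fixed. Clipping at level $T>0$ is denoted by
$$
[u]_T=\max(-T,\min(u,T)).
$$

We quote two classical facts.

- *Sauer's lemma* [10]. A class of VC dimension $V$ has at most $(m+1)^V$ distinct restrictions to any $m$ points.
- *Hoeffding's inequality* [5]. An average of $n$ independent random variables with values in $[0,M]$ exceeds its mean by more than $\epsilon$ with probability at most $e^{-2n\epsilon^2/M^2}$.

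## 3. Consistency

**Assumption 1.** *The function $\phi:\mathbb R\to\mathbb R_+$ is differentiable, convex and strictly increasing, with $\phi(0)=1$ and $\phi(u)\to0$ as $u\to-\infty$.*

In particular, $\phi'$ is positive and nondecreasing.

**Theorem 1** (Lugosi and Vayatis [8]). *Let $\phi$ satisfy Assumption 1, let $\mathcal C$ have VC dimension $V<\infty$, and suppose that*
$$
\lim_{\lambda\to\infty}\ \inf_{f\in\lambda\mathcal F}A(f)=A^*. \tag{1}
$$
*Let the positive numbers $\lambda_n\to\infty$ satisfy*
$$
\lambda_n\phi'(\lambda_n)\sqrt{\frac{\ln n}{n}}\to0. \tag{2}
$$
*If $\widehat f_n\in\lambda_n\mathcal F$ are estimators with $A_n(\widehat f_n)\le\inf_{f\in\lambda_n\mathcal F}A_n(f)+\rho_n$, where $\rho_n\to0$, then $L(\widehat f_n)\to L^*$ almost surely.*

**Remark.** (The original statement.) The estimator of [8] is $\widehat f_n/\lambda_n\in\mathcal F$, which defines the same classifier. Strict convexity of $\phi$ is assumed there but is not needed.

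We use two lemmas. The first says that the empirical cost of a clipped estimator is unlikely to be much below its expected cost.

**Lemma 1.** *Let $\lambda,T,\epsilon>0$ and $N=\lceil(2\lambda\phi'(T)/\epsilon)^2\rceil$. For every estimator $\widehat f$ with values in $\lambda\mathcal F$,*
$$
\mathbb P\left\{A([\widehat f]_T)-A_n([\widehat f]_T)>2\epsilon\right\}\le(2n+1)^{VN}\exp\left(-\frac{n\epsilon^2}{2\phi(T)^2}\right).
$$

**Proof.** Put $M=\phi(T)$ and $\ell_f(x,y)=\phi(-y[f(x)]_T)$. Then $0\le\ell_f\le M$ and
$$
|\ell_f(x,y)-\ell_h(x,y)|\le\phi'(T)\,|f(x)-h(x)|.
$$
Take an independent copy $((X_i',Y_i'))_{i\le n}$ of $D_n$, and define the vector $d(f)\in[-M,M]^n$ by
$$
d_i(f)=\ell_f(X_i',Y_i')-\ell_f(X_i,Y_i).
$$

*Step 1: Sampling.* Hold both samples fixed. Let $S$ be the set of vectors $d(h)$, where $h$ ranges over the votes $\frac\lambda N(g_1+\dots+g_N)$ with $g_1,\dots,g_N\in\mathcal C$. By Sauer's lemma, $|S|\le(2n+1)^{VN}$.

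Given $f=\lambda\sum_jw_jg_j\in\lambda\mathcal F$, form a random vote $h$ by drawing its $N$ members independently according to the weights $w_j$. At each point, $h(x)$ has mean $f(x)$ and variance at most $\lambda^2/N$, so the mean of $|f(x)-h(x)|$ is at most $\lambda/\sqrt N$. Summing over the $2n$ points, the mean of $\|d(f)-d(h)\|_1$ is at most $2n\phi'(T)\lambda/\sqrt N\le n\epsilon$. Hence some $v\in S$ satisfies $\|d(f)-v\|_1\le n\epsilon$. It follows that, for all $f\in\lambda\mathcal F$, $\sigma\in\{-1,1\}^n$ and $s>0$,
$$
e^{s\langle\sigma,d(f)\rangle}\le e^{sn\epsilon}\sum_{v\in S}e^{s\langle\sigma,v\rangle}. \tag{3}
$$

*Step 2: Exchange.* Let $\Delta=A([\widehat f]_T)-A_n([\widehat f]_T)$, so that $n\Delta=\mathbb E\{\sum_id_i(\widehat f)\mid D_n\}$. For a fixed $\sigma$, exchange $(X_i,Y_i)$ with $(X_i',Y_i')$ whenever $\sigma_i=-1$, and let $\widehat f_\sigma$ be the estimator computed from the new first sample. The exchange preserves the joint law of the samples and turns $\sum_id_i(\widehat f)$ into $\langle\sigma,d(\widehat f_\sigma)\rangle$. By Jensen's inequality,
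$$
\mathbb Ee^{sn\Delta}\le\mathbb Ee^{s\sum_id_i(\widehat f)}=\mathbb E\Big\{2^{-n}\sum_\sigma e^{s\langle\sigma,d(\widehat f_\sigma)\rangle}\Big\}.
$$
By (3) and $\cosh u\le e^{u^2/2}$, the quantity in braces never exceeds
$$
e^{sn\epsilon}\sum_{v\in S}\prod_{i=1}^n\cosh(sv_i)\le(2n+1)^{VN}e^{sn\epsilon+ns^2M^2/2}.
$$
Now use $\mathbb P\{\Delta>2\epsilon\}\le e^{-2sn\epsilon}\,\mathbb Ee^{sn\Delta}$ with $s=\epsilon/M^2$. ∎

The second lemma bounds the probability of error in terms of the cost. For $t>0$, let
$$
a(t)=\frac{\phi(t)+\phi(-t)}2-1\ge0,\qquad b(t)=\frac{\phi(t)-\phi(-t)}2>0.
$$
As $t\downarrow0$, we have $a(t)/t\to0$ and $b(t)/t\to\phi'(0)>0$, so $a(t)/b(t)\to0$. When optimized over $t$, the next bound is the comparison inequality of [1] for convex costs. We prove it directly.

**Lemma 2.** *For every bounded measurable $f$ and every $t>0$,*
$$
b(t)\,\big(L(f)-L^*\big)\le A(f)-A^*+a(t).
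$$

**Proof.** Let $W=\{x:g_f(x)\ne g^*(x)\}$ and $I=\mathbb I_{[X\in W]}$. On $W$, exactly one of the two classifiers errs, and $(2\eta-1)f\le0$. Therefore
$$
L(f)-L^*=\mathbb E\{I\,Yg^*(X)\}\qquad\text{and}\qquad\mathbb E\{I\,Yf(X)\}\le0.
$$
Let $\tilde f$ equal $tg^*$ on $W$ and $f$ elsewhere. We have $\phi(-tz)=1+a(t)-b(t)z$ for $z=\pm1$, and $\phi(u)\ge1+\phi'(0)u$ for all $u$. Hence
$$
\begin{aligned}
A^*-A(f)\le A(\tilde f)-A(f)&\le\mathbb E\big\{I\,\big(a(t)-b(t)Yg^*(X)+\phi'(0)Yf(X)\big)\big\}\\
&\le a(t)-b(t)\big(L(f)-L^*\big).\qquad∎
\end{aligned}
$$

**Proof of Theorem 1.** By (1), there are nonrandom $u_n\in\lambda_n\mathcal F$ with $A(u_n)\to A^*$. The terms of $A_n(u_n)$ lie in $[0,\phi(\lambda_n)]$, and $\phi(\lambda_n)\le1+\lambda_n\phi'(\lambda_n)=o(\sqrt{n/\ln n})$. For each $\epsilon>0$, Hoeffding's inequality thus gives $\mathbb P\{A_n(u_n)>A(u_n)+\epsilon\}\le n^{-2}$ for large $n$. Since $A_n(\widehat f_n)\le A_n(u_n)+\rho_n$, the Borel–Cantelli lemma yields
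$$
\limsup_{n\to\infty}A_n(\widehat f_n)\le A^*\quad\text{almost surely.} \tag{4}
$$

Fix $\epsilon>0$ and choose $T>0$ with $\phi(-T)\le\epsilon$. Then $\phi([u]_T)\le\max(\phi(u),\phi(-T))\le\phi(u)+\epsilon$ for all $u$, so clipping increases $A_n$ by at most $\epsilon$.

Apply Lemma 1 with $\lambda=\lambda_n$. As $\phi'(\lambda_n)\ge\phi'(0)>0$, condition (2) implies $\lambda_n^2\ln n=o(n)$. Thus $(2n+1)^{VN}=e^{o(n)}$, and the bound of the lemma is summable in $n$. By the Borel–Cantelli lemma and (4), almost surely, for all large $n$,
$$
A([\widehat f_n]_T)\le A_n([\widehat f_n]_T)+2\epsilon\le A_n(\widehat f_n)+3\epsilon\le A^*+4\epsilon.
$$
Clipping does not change the classifier, so Lemma 2 gives, for every $t>0$,
$$
0\le\limsup_{n\to\infty}\big(L(\widehat f_n)-L^*\big)\le\frac{4\epsilon+a(t)}{b(t)}.
$$
Let $\epsilon\downarrow0$ along a sequence, and then let $t\downarrow0$. ∎

**Remark.** (The role of clipping.) Sampling controls the deviation of the cost only to order $(\lambda^2V\ln n/n)^{1/4}$, where contraction gives the exponent $1/2$. Without clipping, this bound carries the factor $\sqrt{\phi(\lambda)\phi'(\lambda)}$, and (2) does not make it tend to zero. After clipping, the factor is a constant and the exponent has no bearing on consistency. It does matter for rates of convergence, for which the finer tools of [3, 8] remain preferable.

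## 4. The smoothing parameter

The factor $\phi'(\lambda_n)$ in (2) was used only to obtain (4), and it can be avoided there too.

**Theorem 2.** *Theorem 1 remains true if (2) is replaced by $\lambda_n\sqrt{\ln n/n}\to0$.*

**Proof.** Only (4) needs a new proof. Fix $\mu>0$, $u\in\mu\mathcal F$, and $n$ with $\lambda_n>\mu$. By (1), there are nonrandom $v_k\in k\mathcal F$, $k=1,2,\dots$, with $A(v_k)$ bounded. For $k>\lambda_n$, put $\theta_k=(\lambda_n-\mu)/(k-\mu)\in(0,1)$. Then $(1-\theta_k)u+\theta_kv_k\in\lambda_n\mathcal F$. Since $A_n$ is convex and nonnegative,
$$
A_n(\widehat f_n)\le\rho_n+A_n(u)+\inf_{k>\lambda_n}\theta_kA_n(v_k).
$$
The last term is nonnegative and has expectation at most $\inf_k\theta_kA(v_k)=0$, so it vanishes almost surely. By the strong law of large numbers, $\limsup_nA_n(\widehat f_n)\le A(u)$ almost surely. Applying this to a sequence of pairs $(\mu,u)$ with $A(u)\to A^*$ gives (4). ∎

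**Example.** For the exponential cost $\phi(u)=e^u$, condition (2) forces $\lambda_n\le\frac12\ln n$ for large $n$. Theorem 2 allows $\lambda_n=n^\alpha$ for any $0<\alpha<1/2$, for this cost and for every other cost satisfying Assumption 1.
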